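# Exact regulation conditions for local recursive least squares fuzzy control of linear systems with a matched monotone nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local recursive least squares (RLS) adaptive fuzzy controller of Campos and Quadros has an ultimate bound that depends on the approximation error of the fuzzy model. This paper asks when the same controller brings the state exactly to the origin, whichever rule base is used. We consider noise-free systems with a matched nonlinearity that is the gradient of a smooth convex function of a known output. The local estimator is shown to satisfy one dissipation inequality for all rule bases. This gives Linear Matrix Inequality (LMI) conditions for the global regulation of Takagi–Sugeno (TS) systems in which neither the approximation error nor the number of rules appears.

For linear plants with one scalar nonlinearity, under nondegeneracy assumptions, the conditions are exact. Below an explicit critical slope, every rule base regulates. Above it, some arbitrarily accurate rule bases sustain attracting periodic orbits. The LMI also gives the exact worst-case gain from a known input, and the best critical slope for a controllable single-input plant is found in closed form. Finally, the standard global RLS can oscillate under persistent excitation at a slope arbitrarily far below the critical one.

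**Highlights**

- With a matched monotone gradient nonlinearity, one LMI certifies that the local RLS controller regulates globally for every rule base.
- For nondegenerate linear plants with a scalar nonlinearity, its slope threshold and its gain bound cannot be improved.

## 1. Introduction

Adaptive controllers built on universal approximators replace an unknown function by finitely many parameters and a residual. The residual is usually treated as a disturbance, so the conclusion is a bound that shrinks as the approximator improves [2,3]. Other conclusions are available in other settings. Nonparametric learners that store their samples can have vanishing prediction errors along bounded trajectories [4], and local exponential stability of adaptive equilibria has recently been obtained for mean-field neural adaptation with small learning rates [5].

Fuzzy models can be trained globally or locally. In the local case, each rule fits the data in its own region and ignores the other rules [6,7]. Campos and Quadros [1] placed a local RLS law in a discrete-time control loop and derived LMI conditions for ultimate boundedness. With $r$ rules and squared approximation errors below $\delta$, their bound on $\|x_k\|^2$ in the matched case is proportional to $(r+1)\delta$.

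Their law has a feature that this bound does not reflect. If the state comes to rest, every active rule converges to the true value of the nonlinearity at that point, however coarse the rule base is. The approximation error therefore cannot produce a constant offset, and can only act by keeping the state in motion. This raises the question studied here: *for which plants and gains is the ultimate bound actually zero, for every rule base?*

We answer it for monotone nonlinearities, such as springs, drag and hydraulic couplings. The passivity of parameter adaptation laws is classical [8], but it concerns the parameter error of an exact model. The property needed here concerns the unknown function in series with an estimator that cannot represent it. It holds because the error operator of the local law is a time-varying multiplier of the kind introduced by Zames and Falb [9] and Willems and Brockett [10]. Our storage function uses a convex conjugate, as Scherer [11] does for those multipliers.

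Converse results are rare in this area. Without an estimator, even the full Zames–Falb test is not necessary for stability [12]. With the local estimator in the loop and the rule base left free, we find that a circle criterion is already exact. The converse builds orbits from sampled sinusoids, as in [13], and is related to necessity results for arbitrary time-varying uncertainty [14]. Here, however, the worst case must be produced by a prescribed adaptation law with finitely many fixed membership functions.

The contributions are as follows:

- A dissipation inequality for the local RLS law, valid for all rule bases and all Lipschitz gradients of convex functions (Theorem 1), and LMI conditions for global regulation of TS systems with such matched nonlinearities (Theorem 2).
- For nondegenerate linear plants with a scalar nonlinearity, the exact critical slope (Theorem 3), the exact worst-case gain (Theorem 4), and the best critical slope attainable by single-input state feedback (Theorem 5).
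- A proof that the global RLS law does not satisfy the same criterion, even up to a constant factor (Theorem 6).

**Notation:** $\|\cdot\|$ is the Euclidean norm. For square summable sequences, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the $\ell_2$ norm and inner product. $M>0$ means that $M$ is positive definite, and $\ast$ marks a block determined by symmetry. A matrix or polynomial is *Schur* if its eigenvalues or roots lie in the open unit disc. We write $\mathrm j=\sqrt{-1}$, and $\mathbb Z_N$ for the integers modulo $N$.

## 2. Problem statement

We study the system

$$x_{k+1}=A(x_k)x_k+B(x_k)u_k+G(x_k)\varphi(x_k)+Dv_k,\qquad q_k=Hx_k, \tag{1}$$

with measured state $x_k\in\mathbb R^n$, control $u_k$, and unknown function $\varphi:\mathbb R^n\to\mathbb R^s$. The known input $v_k$, for instance a command, and the output $q_k$ serve only to measure performance. Taking $D=0$ gives the system of [1]. The known matrices have the TS description

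$$\begin{bmatrix}A(x)&B(x)&G(x)\end{bmatrix}=\sum_{i=1}^{r_m}\mu_i(x)\begin{bmatrix}A_i&B_i&G_i\end{bmatrix},\qquad \mu_i\ge0,\quad\sum_i\mu_i=1,$$

on all of $\mathbb R^n$.

**Assumption 1 (Matched Nonlinearity).** $G(x)$ has full column rank and $G(x)=B(x)F(x)$, with $F$ known.

**Assumption 2 (Monotone Nonlinearity).** $\varphi(x)=\nabla f(Cx)$, where $C\in\mathbb R^{s\times n}$ is known and $f$ is an unknown convex function with $L$-Lipschitz gradient.

For $s=1$, Assumption 2 says that $\varphi$ is a function of $z=Cx$ with slopes in $[0,L]$. The value $\varphi(0)$ is unknown, and $\varphi$ may be unbounded.

A *rule base* is any finite family of continuous functions $h_i:\mathbb R^n\to[0,1]$ with $\sum_ih_i=1$. We write $h_{ik}=h_i(x_k)$ and $z_k=Cx_k$. The control law of [1] is

$$u_k=K(x_k)x_k-F(x_k)\hat\varphi_k,\qquad K(x)=\sum_{i=1}^{r_m}\mu_i(x)K_i,\qquad \hat\varphi_k=\sum_{i=1}^rh_{ik}\hat\theta_{ik}. \tag{2}$$

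At time $k+1$, the value $y_k=\varphi(x_k)$ is recovered from (1) with the left inverse of $G(x_k)$. The local RLS law of [1], with $\alpha\in(0,1)$ and $p_{i0}\ge\alpha$, then reads

$$p_{i(k+1)}=\frac{p_{ik}}{1-\alpha h_{ik}+h_{ik}p_{ik}},\qquad \hat\theta_{i(k+1)}=\hat\theta_{ik}+p_{i(k+1)}h_{ik}\,(y_k-\hat\theta_{ik}). \tag{3}$$

With $A_c=A+BK$, the closed loop is

$$x_{k+1}=A_c(x_k)x_k+G(x_k)e_k+Dv_k,\qquad e_k=y_k-\hat\varphi_k. \tag{4}$$

We say that the controller *regulates for every rule base* if, for $v=0$, we have $x_k\to0$ and $e_k\to0$ for every rule base, every $\varphi$ satisfying Assumption 2, and all $x_0$, $\hat\theta_{i0}$ and $p_{i0}\ge\alpha$.

A rule base has *local accuracy* $\delta$ on a set $\Omega$ if there are constants $\theta_i$ with $\|\varphi(x)-\theta_i\|^2\le\delta$ whenever $x\in\Omega$ and $h_i(x)>0$. This notion is needed only for the converse results.

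## 3. Dissipativity of the Local Model Estimation

We first account for the transient of the covariances. From (3),

$$p_{i(k+1)}^{-1}-\alpha^{-1}=(1-\alpha h_{ik})(p_{ik}^{-1}-\alpha^{-1}),\qquad \frac{p_{ik}}{p_{i(k+1)}}=1+h_{ik}(p_{ik}-\alpha), \tag{5}$$

so that $\alpha\le p_{i(k+1)}\le p_{ik}$, as observed in [1]. Define

$$\rho_k=\prod_{i=1}^r\frac{p_{ik}}{p_{i(k+1)}}\ge1,\qquad \alpha_k=\min\{1,\ \alpha+\rho_k-1\}.$$

Telescoping gives $\prod_k\rho_k\le\prod_i(p_{i0}/\alpha)<\infty$, and hence $\alpha_k\to\alpha$. The step sizes $g_{ik}=p_{i(k+1)}h_{ik}$ are smaller than one by (3). By (5), they also satisfy $g_{ik}\le\alpha+h_{ik}(p_{ik}-\alpha)\le\alpha+\rho_k-1$. Therefore

$$\alpha h_{ik}\le g_{ik}\le\alpha_k\le1. \tag{6}$$

Next we separate the effect of the initial consequents. Let $\vartheta_{ik}$ obey the same recursion as $\hat\theta_{ik}$, with the same data, starting from $\vartheta_{i0}=\varphi(0)$. Then

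$$\hat\theta_{ik}-\vartheta_{ik}=m_{ik}\big(\hat\theta_{i0}-\varphi(0)\big),\qquad m_{ik}=\prod_{t<k}(1-g_{it}).$$

By (6), $\sum_kh_{ik}m_{ik}^2\le\alpha^{-1}\sum_k(m_{ik}-m_{i(k+1)})\le\alpha^{-1}$. Setting $d_k=\sum_ih_{ik}(\hat\theta_{ik}-\vartheta_{ik})$ and using Jensen's inequality, we get

$$\sum_ih_{ik}(y_k-\vartheta_{ik})=e_k+d_k,\qquad \|d\|_2^2\le\frac1\alpha\sum_i\|\hat\theta_{i0}-\varphi(0)\|^2. \tag{7}$$

In place of a distance to ideal parameters, we use the convex conjugate

$$\Psi(\theta)=\sup_z\ \{\theta^Tz-f(z)+f(0)\}\ \ge0 .$$

It vanishes at $\varphi(0)$, is finite at each $y_k$, and has $z_k$ as a subgradient at $y_k$. Each $\vartheta_{ik}$ is a convex combination of these points, so $\Psi(\vartheta_{ik})$ is finite. The conjugate of a convex function with $L$-Lipschitz gradient is $1/L$-strongly convex [15, Proposition 12.60]. With $\epsilon_{ik}=y_k-\vartheta_{ik}$, this gives

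$$\Psi(\vartheta_{i(k+1)})\le(1-g_{ik})\Psi(\vartheta_{ik})+g_{ik}\Psi(y_k)-\frac{g_{ik}(1-g_{ik})}{2L}\|\epsilon_{ik}\|^2,$$

$$\Psi(y_k)\le\Psi(\vartheta_{ik})+z_k^T\epsilon_{ik}-\frac1{2L}\|\epsilon_{ik}\|^2 .$$

Substituting the second inequality into the first and multiplying by $2/p_{i(k+1)}$ leads to

$$\frac{2\Psi(\vartheta_{i(k+1)})}{p_{i(k+1)}}\le\rho_k\frac{2\Psi(\vartheta_{ik})}{p_{ik}}+h_{ik}\Big(2z_k^T\epsilon_{ik}-\frac{2-g_{ik}}L\|\epsilon_{ik}\|^2\Big). \tag{8}$$

**Theorem 1.** *Under Assumption 2, for every rule base and every state sequence, the quantity $S_k=2\sum_i\Psi(\vartheta_{ik})/p_{ik}$ satisfies $S_0=0$, $S_k\ge0$, and*

$$S_{k+1}\le\rho_kS_k+2z_k^T(e_k+d_k)-\frac{2-\alpha_k}{L}\|e_k+d_k\|^2, \tag{9}$$

*with $d$ bounded as in (7). If all $p_{i0}=\alpha$, then $\rho_k=1$ and $\alpha_k=\alpha$.*

*Proof.* Sum (8) over the rules, and use (6), (7) and $\sum_ih_{ik}\|\epsilon_{ik}\|^2\ge\|\sum_ih_{ik}\epsilon_{ik}\|^2$. ∎

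*Remark.* When $p_{ik}=\alpha$, the weight of $y_t$ in $\hat\varphi_k$ is $\sum_i\alpha h_{ik}h_{it}\prod_{t<l<k}(1-\alpha h_{il})$. These weights are nonnegative, and their row and column sums telescope to at most one. The map from $y$ to $e$ is thus doubly hyperdominant in the sense of [10]. This relies on the same memberships weighting both the update and the output.

## 4. LMI Controller Synthesis

From now on, let

$$\kappa=\frac{2-\alpha}{L}.$$

The following lemma connects Theorem 1 to the plant.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that a function $V\ge0$ and scalars $\tau,\nu,\eta>0$ satisfy*

$$V(x^+)-V(x)+\tau\big(2e^TCx-\kappa\|e\|^2\big)+\|Hx\|^2-\nu\|v\|^2\le-\eta\big(\|x\|^2+\|e\|^2\big) \tag{10}$$

*for all $x,e,v$, where $x^+=A_c(x)x+G(x)e+Dv$. Then, for every rule base and initial condition, $v\in\ell_2$ implies $x,e\in\ell_2$. If all $p_{i0}=\alpha$, then for every $v$ and $N$,*

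$$\sum_{k<N}\|q_k\|^2\le\nu\sum_{k<N}\|v_k\|^2+c_0, \tag{11}$$

*with $c_0$ independent of $v$ and $N$.*

*Proof.* Let $\kappa_k=(2-\alpha_k)/L\in(0,\kappa]$. By Young's inequality, there is a constant $c_1$ such that

$$\tau\big(2z_k^T(e_k+d_k)-\kappa_k\|e_k+d_k\|^2\big)\le\tau\big(2z_k^Te_k-\kappa_k\|e_k\|^2\big)+\frac\eta2\big(\|x_k\|^2+\|e_k\|^2\big)+c_1\|d_k\|^2 .$$

Choose $k_0$ such that $\tau(\kappa-\kappa_k)\le\eta/4$ for $k\ge k_0$. For those $k$, (9) and (10) show that $U_k=V(x_k)+\tau S_k\ge0$ satisfies

$$U_{k+1}\le\rho_kU_k-\frac\eta4\big(\|x_k\|^2+\|e_k\|^2\big)-\|q_k\|^2+\nu\|v_k\|^2+c_1\|d_k\|^2 .$$

Divide by $\prod_{t\le k}\rho_t$, which is bounded and at least one, and sum over $k\ge k_0$. This proves the first claim. If all $p_{i0}=\alpha$, then $\rho_k=1$ and we may take $k_0=0$. Summing gives (11), with $c_0=V(x_0)+c_1\alpha^{-1}\sum_i\|\hat\theta_{i0}-\varphi(0)\|^2$. ∎

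To turn (10) into an LMI, we use the fuzzy Lyapunov function and slack variable employed in [1]. Let $V(x)=x^TP^{-1}(x)x$, with $P(x)=\sum_i\mu_i(x)P_i$ and $P_i>0$. By a Schur complement, the left side of (10) is a negative definite form in $(x,e,v)$ if and only if

$$\begin{bmatrix}-P^{-1}(x)&\tau C^T&0&A_c^T(x)&H^T\\ \ast&-\tau\kappa I&0&G^T(x)&0\\ \ast&\ast&-\nu I&D^T&0\\ \ast&\ast&\ast&-P(x^+)&0\\ \ast&\ast&\ast&\ast&-I\end{bmatrix}<0. \tag{12}$$

If (12) holds for all values of $\mu(x)$ and $\mu(x^+)$ in the unit simplex, compactness provides a uniform $\eta>0$.

Let $\beta=1/\tau$ and $\bar K_j=K_jM$, with $M$ invertible. Apply the congruence $\operatorname{diag}(M,\beta I,I,I,I)$ to (12), and use $-M^TP^{-1}M\le P-M-M^T$. The resulting matrix is bounded above by $\sum_{i,j,l}\mu_i(x)\mu_j(x)\mu_l(x^+)Q_{ijl}$, where

$$Q_{ijl}=\begin{bmatrix}P_i-M-M^T&M^TC^T&0&M^TA_i^T+\bar K_j^TB_i^T&M^TH^T\\ \ast&-\beta\kappa I&0&\beta G_i^T&0\\ \ast&\ast&-\nu I&D^T&0\\ \ast&\ast&\ast&-P_l&0\\ \ast&\ast&\ast&\ast&-I\end{bmatrix}.$$

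Moreover, $Q_{iil}<0$ for all $i,l$ forces $P_l>0$, $\beta>0$, $\nu>0$ and $M+M^T>0$, so $M$ is invertible. Together with Lemma 1, these steps prove the following result.

**Theorem 2.** *Let system (1) satisfy Assumptions 1 and 2. Suppose that there are symmetric matrices $P_i$, matrices $M$ and $\bar K_i$, and scalars $\beta$ and $\nu$ such that*

$$Q_{ijl}+Q_{jil}<0\qquad\text{for all } i\le j \text{ and all } l. \tag{13}$$

*Then the controller (2)–(3), with $K_i=\bar K_iM^{-1}$, regulates for every rule base. If all $p_{i0}=\alpha$, it also satisfies (11).*

The theorem needs no excitation, no projection and no bound on the approximation error. If only regulation is required, one sets $D=0$ and $H=0$.

## 5. Exactness of the Conditions

In this section, the matrices $A,B,G,F,K$ are constant, $s=1$, and $A_c$ is Schur. Define

$$W(\zeta)=C(\zeta I-A_c)^{-1}G,\qquad R_*=\max_\omega\operatorname{Re}W(e^{\mathrm j\omega}),\qquad L_*=\frac{2-\alpha}{2R_*}. \tag{14}$$

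We assume $W\not\equiv0$. Then $\operatorname{Re}W$ has zero mean on the unit circle and is not identically zero there, so $R_*>0$.

We use the strict Kalman–Yakubovich–Popov (KYP) lemma [16] in the following form. Let $\Phi(x,w)$ be a real quadratic form whose Hermitian extension is negative at $\big((e^{\mathrm j\omega}I-A_c)^{-1}B_0w,\ w\big)$ for all $\omega$ and all $w\ne0$. Then there is a symmetric $X$ such that

$$(A_cx+B_0w)^TX(A_cx+B_0w)-x^TXx+\Phi(x,w)$$

is negative definite. If $\Phi(x,0)\ge0$, then $X>0$, because $A_c$ is Schur.

Both converse results rest on rules that are visited at most twice per period.

**Lemma 2.** *Let $y_k$ be $N$-periodic and let $\pi$ be an involution of $\mathbb Z_N$. Suppose that each set $\{k,\pi(k)\}$ has its own rule, whose membership is one at those instants modulo $N$ and zero at all others. If all $p_{i0}=\alpha$, then (3) has an $N$-periodic solution with*

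$$e_k=\frac{y_k-y_{\pi(k)}}{2-\alpha}. \tag{15}$$

*Proof.* Define $e$ by (15), so that $e_{\pi(k)}=-e_k$. Suppose that the rule active at time $k$ holds the value $y_k-e_k$. The update turns this value into

$$y_k-(1-\alpha)e_k=y_{\pi(k)}+e_k=y_{\pi(k)}-e_{\pi(k)}.$$

This is the value required at the rule's next activation, which occurs at an instant congruent to $\pi(k)$. It suffices to initialize each rule with the value required at its first activation. ∎

### 5.1. Critical Slope

**Theorem 3.** *Consider the setting of this section, with $v=0$.*

*(i) If $L<L_*$, the controller regulates for every rule base.*

*(ii) If $L>L_*$, and $G$ and $A_cG$ are linearly independent, there are $c>0$ and $\ell\in(0,L)$ with the following property. For every $\delta>0$ and every compact $\Omega\subset\mathbb R^n$, there are a nonlinearity satisfying Assumption 2 and a rule base with local accuracy $\delta$ on $\Omega$ for which the closed loop has a periodic solution with*

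$$\|x_k\|\ge c\sqrt\delta\quad\text{for all }k.$$

*The state converges to this orbit from all nearby initial conditions of the plant and estimator. The rule base is a grid of trapezoidal sets in two linear premise variables. The nonlinearity can be taken arbitrarily close to $\ell Cx$ in the uniform norm, and the same periodic solution exists for $\ell Cx$ itself.*

*Proof.* (i) The condition $L<L_*$ says that $2\operatorname{Re}W<\kappa$ on the unit circle. The KYP lemma, with $\Phi=2eCx-\kappa e^2$, gives (10) with $V=x^TXx$, $\tau=1$, $D=0$ and $H=0$. Lemma 1 then applies.

(ii) *The orbit.* By continuity, there is $\omega=2\pi m/N\in(0,\pi)$, with $m$ and $N$ coprime, such that $W(e^{\mathrm j\omega})=R+\mathrm jJ$ has $2R>\kappa$. Put $\ell=(2-\alpha)/(2R)\in(0,L)$, and write $(e^{\mathrm j\omega}I-A_c)^{-1}G=w_1+\mathrm jw_2$.

The real vectors $w_1$ and $w_2$ are independent. Otherwise $w_1+\mathrm jw_2=tw$, with $t\in\mathbb C$ and $w\in\mathbb R^n$ both nonzero, and $G/t=e^{\mathrm j\omega}w-A_cw$. The imaginary part shows that $w$ is parallel to $G$. The real part then shows that $A_cG$ is a multiple of $G$, which is excluded.

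For $\lambda>0$, the sequences

$$e_k=\lambda\sin\omega k,\qquad x_k=\lambda(w_1\sin\omega k+w_2\cos\omega k)$$

satisfy $x_{k+1}=A_cx_k+Ge_k$, and $z_k=\lambda(R\sin\omega k+J\cos\omega k)$. With $y_k=\ell z_k$ and the involution $k\mapsto-k$,

$$\frac{y_k-y_{-k}}{2-\alpha}=\frac{2\ell R}{2-\alpha}\,\lambda\sin\omega k=e_k .$$

By Lemma 2, this is a closed loop solution as soon as the rule base realizes the pairing $\{k,-k\}$.

*The rule base.* Choose a row vector $C_0$ with $C_0w_1=0$ and $C_0w_2=1$. The values $C_0x_k=\lambda\cos\omega k$ coincide at two instants exactly when these are equal or opposite modulo $N$. Partition the variable $C_0x$ into trapezoids, one for each such value and equal to one near it.

Let $\Gamma=|W(e^{\mathrm j\omega})|$ and $\lambda=\sqrt\delta/(4\ell\Gamma)$. Partition the variable $Cx$ into finitely many trapezoids, so that one of them equals one on $[-2\lambda\Gamma,2\lambda\Gamma]$ and every support meeting $C\Omega$ has length at most $6\lambda\Gamma$. Since $|z_k|\le\lambda\Gamma$, the product of the two partitions realizes the pairing, and its memberships are constant near each $x_k$.

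Taking $\theta_i$ to be $\ell$ times the midpoint of the corresponding support shows that this rule base has local accuracy $\delta$ on $\Omega$ for any $\varphi$ within $\ell\lambda\Gamma$ of $\ell Cx$. Also, $\|x_k\|\ge\lambda\,\sigma_{\min}([w_1\ w_2])=c\sqrt\delta$, with $c$ independent of $\delta$ and $\Omega$.

*Attraction.* For small $\varepsilon>0$, modify the function $\ell z$ near each value $\bar z$ taken by $z_k$. Make it equal to $\ell\bar z$ for $|z-\bar z|\le\varepsilon$, and continue with slope $L$ until it meets $\ell z$ again, at distance $\varepsilon L/(L-\ell)$ from $\bar z$. The new function has slopes in $[0,L]$, differs from $\ell z$ by at most $\ell\varepsilon$, and preserves the orbit.

While a perturbed state stays near the orbit, $y_k$ and $h_{ik}$ keep their nominal values. Each rule in use is then fully active at least once per period. At each activation, $p_{ik}^{-1}-\alpha^{-1}$ is multiplied by $1-\alpha$, and the deviation $\Delta_i$ of the consequent becomes

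$$(1-p_{i(k+1)})\Delta_i+(p_{i(k+1)}-\alpha)\lambda\sin\omega k,\qquad \alpha\le p_{i(k+1)}<1 .$$

These deviations thus decay geometrically, with a bound proportional to the initial perturbation. They drive the state deviation through the Schur matrix $A_c$, so it obeys a bound of the same kind. By induction, a sufficiently small perturbation never leaves the neighborhood of the orbit, and the state converges to it. ∎

*Remark.* The independence condition holds whenever $n\ge2$ and $(A_c,G)$ is controllable. Under it, the ultimate value of $\|x_k\|^2$ is zero below $L_*$, whereas above $L_*$ no bound of smaller order than $\delta$ can hold for all rule bases.

### 5.2. Worst-case Gain

Call $\nu\ge0$ *admissible* if, for every rule base, every nonlinearity satisfying Assumption 2 and every initial condition with $p_{i0}=\alpha$, there is a constant $c_0$ such that (11) holds for all $v$ and $N$.

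**Theorem 4.** *In the setting of this section, let $L<L_*$ and $Z(\zeta)=C(\zeta I-A_c)^{-1}D\not\equiv0$. Then the infimum of the admissible $\nu$ equals the infimum of the $\nu$ for which (13) is feasible with $r_m=1$ and $\bar K_1=KM$.*

*Proof.* Feasible values are admissible by Theorem 2. Conversely, let $\nu_0$ be admissible and $\nu>\nu_0$. Regard $e,v\in\ell_2$ as free inputs of (4), with $x_0=0$, and define $\sigma(e,v)=2\langle z,e\rangle-\kappa\|e\|_2^2$. Steps 1 to 4 prove that

$$\sigma(e,v)>0\quad\Longrightarrow\quad\|q\|_2^2\le\nu_0\|v\|_2^2. \tag{16}$$

Fix $(e,v)$ with $\sigma(e,v)>0$, and put $\ell=(2-\alpha)\|e\|_2^2/(2\langle z,e\rangle)\in(0,L)$.

*Step 1: a symmetric stationary solution.* Let $\xi_k$, $k\in\mathbb Z$, be independent standard Gaussian variables, and set

$$(\tilde x_k,\tilde e_k,\tilde v_k)=\sum_{t\ge0}\xi_{k-t}\,(x_t,e_t,v_t).$$

This centered Gaussian process is stationary and ergodic. It satisfies the state equation in (4), because $x_0=0$, and its second moments are the $\ell_2$ inner products of the original signals. By the choice of $\ell$, the variable

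$$w_k=\ell C\tilde x_k-\tfrac{2-\alpha}2\tilde e_k$$

is uncorrelated with $\tilde e_k$, hence independent of it. Thus $(w_k,\tilde e_k)$ and $(w_k,-\tilde e_k)$ have the same law. Fix a sample path on which the ergodic theorem holds for the countably many averages used below. Let $\|\cdot\|_N$ denote the root mean square over $0\le k<N$.

*Step 2: pairing.* For an integer $T\ge1$, divide $[-T,T)\times(0,T]$ into squares of side $1/T$. For each square, match as many instants $k<N$ as possible whose points $(w_k,\tilde e_k)$ lie in it with instants whose points lie in its mirror image across the first axis. Leave all other instants fixed. This defines an involution $\pi$.

The quantity $(w_{\pi(k)}-w_k)^2+(\tilde e_{\pi(k)}+\tilde e_k)^2$ is at most $2/T^2$ at a matched instant, and equals $4\tilde e_k^2$ at a fixed one. Mirror squares have equal probability, so only $o(N)$ instants in the squares and their images remain unmatched. The upper limit of the average of this quantity is therefore at most

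$$2/T^2+4\,\mathbb E\big[\tilde e_0^2\,;\ \max(|w_0|,|\tilde e_0|)\ge T\big],$$

which tends to zero with $1/T$. Letting $T$ grow slowly with $N$ gives involutions $\pi_N$ for which the average tends to zero.

Let $\Pi y=(y-y\circ\pi_N)/2$, which is an orthogonal projection, and let $\bar\ell=2\ell/(2-\alpha)$. Since $\bar\ell\,\Pi C\tilde x=\frac2{2-\alpha}\Pi w+\Pi\tilde e$, we obtain

$$\|\bar\ell\,\Pi C\tilde x-\tilde e\|_N\to0. \tag{17}$$

*Step 3: an exact periodic solution.* Repeat the first $N$ values of $(\tilde e,\tilde v)$ periodically. For $0\le k<N$, the periodic state response differs from $\tilde x_k$ by $A_c^k(I-A_c^N)^{-1}(\tilde x_N-\tilde x_0)$. This difference tends to zero in $\|\cdot\|_N$, since $\|\tilde x_N\|^2=o(N)$ and $A_c$ is Schur.

Let $\mathcal W$ and $\mathcal Z$ be the actions of $W$ and $Z$ on $N$-periodic sequences. For $y=\ell z$, condition (15) becomes

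$$e'=\bar\ell\,\Pi(\mathcal We'+\mathcal Zv'). \tag{18}$$

By (17), the pair $(\tilde e,\tilde v)$ solves (18) up to a residual that tends to zero.

The operator $I-\bar\ell\,\Pi\mathcal W$ has an inverse bounded uniformly in $N$. Indeed, suppose that $(I-\bar\ell\,\Pi\mathcal W)a=b$. Then $a-b$ lies in the range of $\Pi$, and $(I-\bar\ell\,\Pi\mathcal W)(a-b)=\bar\ell\,\Pi\mathcal Wb$. Taking the inner product with $a-b$, and using $\bar\ell R_*=\ell/L_*<1$, gives

$$(1-\ell/L_*)\,\|a-b\|_N\le\bar\ell\,\|W\|_\infty\|b\|_N .$$

Hence (18), with $v'=\tilde v$, has an exact solution with $\|e'-\tilde e\|_N\to0$. Its periodic output $q'$ satisfies $\|q'\|_N\to\|q\|_2$, while $\|v'\|_N\to\|v\|_2$.

*Step 4: a rule base.* Take $N$ to be a large prime, so that $Z$ vanishes at no $N$-th root of unity other than possibly $1$. The range of $\mathcal Z$ then contains all sequences with zero mean.

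Choose a zero-mean sequence $z''$ with $N$ distinct entries. The sequence $z''-\bar\ell\,\mathcal W\Pi z''$ has zero mean, so it equals $\mathcal Zv''$ for some $v''$. Thus $(\bar\ell\,\Pi z'',v'')$ also solves (18), and its output $Cx$ is $z''$. By adding an arbitrarily small multiple of it to the solution of Step 3, we make the values $z'_0,\dots,z'_{N-1}$ of $Cx$ distinct.

Take the triangular partition of the variable $Cx$ with these nodes, and merge the two sets of each pair $\{k,\pi_N(k)\}$ by adding their memberships. By Lemma 2, this rule base and $\varphi(x)=\ell Cx$ produce the periodic solution in closed loop. Applying (11) over many periods gives $\|q'\|_N^2\le\nu_0\|v'\|_N^2$. Letting the added multiple tend to zero, and then $N\to\infty$, proves (16).

*Step 5: the LMI.* The form $\sigma$ takes a positive value: choose $v$ with $Zv\neq0$, and let $e$ be a small positive multiple of $Zv$. By Dines' theorem [17], the joint range of two real quadratic forms is a convex cone. This also holds on $\ell_2$, since convexity involves only two vectors at a time. By (16), the joint range of $\sigma$ and $\|q\|_2^2-\nu_0\|v\|_2^2$ misses the open positive quadrant. Separating the two sets gives $\tau_0\ge0$ such that

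$$\|q\|_2^2-\nu_0\|v\|_2^2+\tau_0\,\sigma(e,v)\le0\qquad\text{for all }e,v\in\ell_2 .$$

Since $\kappa>2R_*$, there are $c_2,c_3>0$ with $\sigma\le-c_2\|e\|_2^2+c_3\|v\|_2^2$. For $\tau=\tau_0+(\nu-\nu_0)/(2c_3)$, the form $\|q\|_2^2-\nu\|v\|_2^2+\tau\sigma$ is therefore uniformly negative definite. By Parseval's identity and time invariance, it is negative definite at every frequency.

The KYP lemma, with $B_0=[G\ \ D]$, now gives $X>0$ such that (12) holds with $P=X^{-1}$. The choices $P_1=M=X^{-1}$, $\bar K_1=KM$ and $\beta=1/\tau$ solve (13). ∎

### 5.3. Best Achievable Slope

In the spirit of Xie and Guo [18], one may ask how much uncertainty this controller can handle when $K$ is chosen freely. The argument below uses the conformal mapping idea of the gain margin problem [19]. The Mahler measure of $b(\zeta)=b_0\prod_i(\zeta-\zeta_i)$ is

$$\mathcal M(b)=|b_0|\prod_i\max\{1,|\zeta_i|\}.$$

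By Jensen's formula, it is the geometric mean of $|b|$ on the unit circle.

**Theorem 5.** *Let $(A,B)$ be controllable with a single input, and let $b(\zeta)=C\operatorname{adj}(\zeta I-A)G\not\equiv0$. Then*

$$\sup_{K:\ A+BK\text{ Schur}}L_*=\frac{2-\alpha}{\mathcal M(b)} .$$

*For $L$ below this value, some gain regulates for every rule base. If $n\ge2$ and $L$ is above it, no stabilizing gain does.*

*Proof.* Since $G=BF$, we have $W=b/a$, where $a(\zeta)=\det(\zeta I-A_c)$ can be any real monic Schur polynomial of degree $n$.

By the maximum principle, $\operatorname{Re}W\le R_*$ for $|\zeta|\ge1$. The polynomial $2R_*a-b=a(2R_*-W)$ is therefore Schur, and its leading coefficient is $2R_*$. On the unit circle, $\operatorname{Re}W\le R_*$ is equivalent to $|b|\le|2R_*a-b|$. Taking geometric means gives $\mathcal M(b)\le2R_*$.

Conversely, let $2R>\mathcal M(b)$. Put $\zeta_i'=\zeta_i$ if $|\zeta_i|\le1$, and $\zeta_i'=1/\bar\zeta_i$ otherwise. For $t\in(0,1)$, define the real monic Schur polynomial

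$$a_0(\zeta)=\zeta^{\,n-\deg b}\prod_i(\zeta-t\zeta_i').$$

On the unit circle, $|\zeta-t\zeta_i'|^2-t|\zeta-\zeta_i'|^2=(1-t)(1-t|\zeta_i'|^2)\ge0$. Hence $|b|\le\mathcal M(b)\,t^{-n/2}|a_0|<2R|a_0|$ there, for $t$ close to one. By Rouché's theorem, $a=a_0+b/(2R)$ is Schur. For this choice, $|b|<|2Ra-b|$ on the circle, that is, $R_*<R$.

The last two claims follow from Theorem 3. ∎

### 5.4. Global Least Squares

The standard RLS law, with forgetting factor $\gamma\in(0,1)$ and regressor $h_k=(h_{1k},\dots,h_{rk})^T$, is

$$\Lambda_{k+1}=\gamma\Lambda_k+h_kh_k^T,\qquad\hat\Theta_{k+1}=\hat\Theta_k+\Lambda_{k+1}^{-1}h_ke_k,\qquad\hat\varphi_k=h_k^T\hat\Theta_k. \tag{19}$$

In [1], the advantage of the local law over (19) is attributed to the absence of covariance wind-up. The next result shows an advantage that remains when there is no wind-up.

**Theorem 6.** *For every $\gamma\in(0,1)$ and $\bar L\ge1$, there are a stable linear plant of order at most two, a scalar nonlinearity with slopes in $[0,1]$, and a triangular partition of $Cx$ with two sets, such that, with $K=0$ and $v=0$:*

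*(i) $L_*>\bar L$ for every $\alpha\in(0,1)$, so the local law regulates for every rule base up to slope $\bar L$;*

*(ii) with (19) in place of (3), the closed loop has a nonconstant solution of period three, along which $h_k$ is persistently exciting and $\Lambda_k$ is periodic and positive definite.*

*Proof.* Let $t_k$ repeat the values $(-1,0,1)$, let $y_k=\min\{t_k,0\}$, and let $h_k=\frac12(1-t_k,\,1+t_k)^T$. Any two consecutive regressors span $\mathbb R^2$.

Equation (19) implies $\Lambda_{k+1}\hat\Theta_{k+1}=\gamma\Lambda_k\hat\Theta_k+h_ky_k$. It therefore has a periodic solution with $\Lambda_k=\sum_{l\ge1}\gamma^{l-1}h_{k-l}h_{k-l}^T>0$. In this solution, $\hat\Theta_k$ is the affine least squares fit with weights $1,\gamma,\gamma^2$ on the samples $k-1,k-2,k-3$.

The weighted residuals of this fit are orthogonal to affine functions, so they form a multiple of $\chi=(1,-2,1)$. The unweighted residuals have inner product $\chi^Ty=-1$ with $\chi$. Since sample $k$ repeats sample $k-3$, we obtain, with indices modulo three,

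$$e_k=\frac{-\chi_k}{\chi_k^2+\gamma\chi_{k+1}^2+\gamma^2\chi_{k+2}^2},\qquad\sum_{k=0}^2t_ke_k=\frac1{1+4\gamma+\gamma^2}-\frac1{1+\gamma+4\gamma^2}<0 .$$

Let $\zeta_0=e^{2\pi\mathrm j/3}$, and write $t_k=\operatorname{Re}(\hat t\zeta_0^k)$ and $e_k=\bar e+\operatorname{Re}(\hat e\zeta_0^k)$, where $\bar e$ is the mean of $e$. The inequality above shows that $\hat e\ne0$ and that $w_0=\hat t/\hat e$ has negative real part. With $\varepsilon=1/(2\bar L)$, the number $s_0=w_0/(2\varepsilon-w_0)$ thus satisfies $0<|s_0|<1$.

As $c$ runs through $[-1,1)$, the value $(1-c\zeta_0)/(\zeta_0-c)$ moves continuously on the unit circle, starting at $1$ and tending to $-1$. We can therefore choose $c$ and a sign so that

$$\Upsilon(\zeta)=\pm|s_0|\,\frac{1-c\zeta}{\zeta(\zeta-c)}$$

satisfies $\Upsilon(\zeta_0)=s_0$, with the common factor cancelled if $c=-1$. For $|\zeta|\ge1$, we have $|\Upsilon|\le|s_0|<1$. Hence $W=2\varepsilon\Upsilon/(1+\Upsilon)$ is real, stable, strictly proper and of order at most two. It satisfies $W(\zeta_0)=w_0$, and $\operatorname{Re}W<\varepsilon$ on the unit circle. Take a minimal realization $(A,B,C)$ of $W$, with $G=B$. Then $L_*>(2-\alpha)\bar L>\bar L$, which proves (i).

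The periodic response of this plant to $e_k$ is $z_k=t_k+\bar z$, with $\bar z=W(1)\bar e$. Choose $\varphi(x)=\min\{Cx-\bar z,0\}$ and the triangular partition with nodes $\bar z\pm1$, extended by constants outside them. These reproduce the data $y_k$ and $h_k$, which proves (ii). ∎

## 6. Numerical examples

The values below are rounded evaluations of the preceding formulas. No simulation is involved.

### 6.1. Joint with an unknown spring

Consider a joint with unit inertia and an unknown monotone spring, discretized by the forward Euler method with $\Delta t=0.01$:

$$x_{1(k+1)}=x_{1k}+\Delta t\,x_{2k},\qquad x_{2(k+1)}=x_{2k}+\Delta t\,\big(u_k-\varphi(x_{1k})\big).$$

Let $K=[-100\ \ {-20}]$ and $\alpha=0.05$, so that $W(\zeta)=-10^{-4}/(\zeta-0.9)^2$. With $t=|e^{\mathrm j\omega}-0.9|^{-2}$,

$$\operatorname{Re}W=10^{-4}\Big(t-\frac{(0.19\,t-1)^2}{1.62}\Big).$$

The maximum occurs at $t=0.19^{-2}$ and gives $L_*\approx591.6$. Any preloaded spring whose incremental stiffness lies in $[0,591]$ is therefore regulated exactly, by any rule base.

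With a single rule and a linear spring of stiffness $\ell$, the characteristic polynomial is $(\zeta-0.9)^2(\zeta-0.95)+10^{-4}\ell(\zeta-1)$. By the Jury test, it is Schur for $0\le\ell\le2284$. However, the construction in Theorem 3, with $\omega=2\pi/36$, gives a periodic orbit already at $\ell\approx592.2$. For its existence, 19 triangular sets in the filtered error $x_2+23.8\,x_1$ suffice. Adding rules can thus reduce the tolerated stiffness almost fourfold.

For this plant $\mathcal M(b)=10^{-4}$, so by Theorem 5 the supremum of $L_*$ over all stabilizing gains is $19500$.

### 6.2. Joint with an unknown gravity direction

Now replace the spring by a gravity torque $a\sin(x_1+\phi)$, where $\phi$ and $a$ are unknown and $|a|\le295$. This is a one-link analogue of the manipulator in [1]. The torque is not monotone, but the designer chooses how to split the dynamics into known and unknown parts. Write

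$$x_{2(k+1)}=x_{2k}+\Delta t\,\big(u_k+295\,x_{1k}-\varphi(x_{1k})\big),\qquad\varphi(x_1)=a\sin(x_1+\phi)+295\,x_1 .$$

The slopes of $\varphi$ lie in $[0,590]$, and $K=[-395\ \ {-20}]$ gives the same $W$ as before. By Theorem 3, the joint converges to the origin from every initial condition, for every gravity direction and every rule base.

## 7. Conclusion and future works

For matched nonlinearities that are Lipschitz gradients of convex functions, the local RLS law satisfies a dissipation inequality that does not depend on the rule base. This yields LMI conditions for exact global regulation of TS systems. For nondegenerate linear plants with a scalar nonlinearity, the resulting slope threshold and gain bound are the best possible over all rule bases. The global RLS law does not share this guarantee.

Several cases remain open. We have not decided the boundary case $L=L_*$, and necessity is not claimed for vector nonlinearities or for TS plants with several vertices. The converse results also choose the rule base: Theorem 3 selects a premise variable, and Theorem 4 uses fuzzy sets with two peaks. A particular rule base may tolerate larger slopes, and the exact threshold for convex fuzzy sets in $Cx$ alone is not determined here. Mismatched nonlinearities and measurement noise are natural next steps.
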